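\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1.2in]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{rema}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\diag}{diag}

\title{Sharp thresholds for globally optimal root finding\\
in criss-cross algorithms for the\\ spectral value set abscissa and radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The criss-cross algorithms of Benner and Mitchell for the $\eps$-spectral value
set abscissa and radius do their horizontal and radial searches by root finding,
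which may stop at a boundary point that is only locally optimal. We determine how
accurate the current estimate must be to rule this out. For a minimal system of
order $n$, let $s$ be the distance from the spectral abscissa to the spectral
value set abscissa. In exact arithmetic, every horizontal search is globally
optimal once the error is below $\omega(n)s$, where $\omega$ is an explicit
function and $n\,\omega(n)$ decreases to $0.3263\ldots$. No simplicity or
regularity assumption is needed. For each $n\ge2$, the constant $\omega(n)$ is
best possible, already for real systems with two inputs and two outputs. It is
asymptotically best possible for pseudospectra. The same constant gives the sharp
threshold for radial searches. These results follow from an inequality, in terms
of angles subtended at the poles, that constrains all the intervals in which a
horizontal line meets a spectral value set.
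\end{abstract}

\section{Introduction}

Let a linear system with $m$ inputs and $p$ outputs be given by
\begin{equation}\label{eq:sys}
  E\dot x = Ax+Bu, \qquad y = Cx+Du,
\end{equation}
where $A,E\in\C^{n\times n}$ and $E$ is invertible, and let
$G(z)=C(zE-A)^{-1}B+D$ be its transfer function. For $\eps>0$ with
$\eps\|D\|<1$, the \emph{$\eps$-spectral value set} $\sigma_\eps$ consists of the
eigenvalues of all closed loops obtained from feedback $u=\Delta y$, where
$\Delta$ is complex and $\|\Delta\|\le\eps$ in the spectral norm. Equivalently
\cite[\S5.2]{HP05}, \cite[\S2]{BM19},
\[
  \sigma_\eps=\sigma(A,E)\cup\{z\notin\sigma(A,E):\eps\|G(z)\|\ge1\}.
\]
For $B=C=E=I$ and $D=0$, this is the $\eps$-pseudospectrum of $A$. The largest
real part $\alpha_\eps$ and the largest modulus $\rho_\eps$ attained on
$\sigma_\eps$ measure robust stability in continuous and discrete time. We write
$\alpha_0$ and $\rho_0$ for the same quantities for $\sigma(A,E)$.

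Burke, Lewis, and Overton \cite{BLO03} computed the pseudospectral abscissa by a
criss-cross iteration. Given an estimate $\eta$, it finds the cross sections of
the set along the line $\Re z=\eta$. From the midpoint of each, it moves
horizontally to the rightmost boundary point, and the largest real part found is
the next estimate. Mengi and Overton \cite{MO05} treated the radius with circles
and rays. See \cite{NP26} for a recent survey.

In these methods, each search is an eigenvalue problem of order $2n$. Benner and
Mitchell \cite{BM19} extended them to spectral value sets and made them faster by
doing each horizontal search, at height $y$, with a root finder for
\begin{equation}\label{eq:root}
  \eps\|G(x+\ii y)\|=1,\qquad x\ge\eta,
\end{equation}
and likewise for each radial search. The root found need not be the rightmost
one. They note in \cite[\S4.1]{BM19} that this ceases to matter when $\eta$ is
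close enough to $\alpha_\eps$, because a single root then remains. How close is
close enough?

We know of only qualitative earlier answers. The local analysis in
\cite[\S5]{BLO03} assumes regularity at the rightmost points. Lewis and Pang
\cite{LP08} conjectured that rightmost and outermost points of a pseudospectrum
are never critical points of the resolvent norm, and G\"urb\"uzbalaban and
Overton \cite{GO12} proved it. By compactness, such results give each fixed
problem some strip in which \eqref{eq:root} has at most one root, but they do not
bound its width. One might expect the width to deteriorate with nonnormality,
with small singular value gaps, or as $\eps\|D\|\to1$.

We show that, relative to $s:=\alpha_\eps-\alpha_0$, it does not, and we find the
worst case exactly. For real $\nu\ge1$, let
\begin{equation}\label{eq:omega}
  \omega(\nu):=\sup_{0<\psi<\pi/4}\ \tan\psi\;\tan\frac{\pi/2-2\psi}{\nu}.
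\end{equation}
Then $\omega(1)=1/2$, $\omega(2)=3-2\sqrt2$, $\omega(3)=1/9$, and
$\nu\,\omega(\nu)$ decreases to
\begin{equation}\label{eq:cstar}
  c_\star:=1-\sin\xi=0.3263\ldots,\qquad\text{where }\xi=\cos\xi .
\end{equation}
Our main result is that, for a minimal system of order $n$, equation
\eqref{eq:root} has at most one root on every horizontal line as soon as
\begin{equation}\label{eq:strip}
  \alpha_\eps-\eta<\omega(n)\,s .
\end{equation}
From then on, root finding and eigenvalue-based searches give the same iterates
in exact arithmetic. For every $n\ge2$ and every constant larger than
$\omega(n)$, there is a real system with two inputs and two outputs for which a
search from a midpoint in the larger strip can return the wrong root.

We also describe what happens further from $\alpha_\eps$. On any horizontal line,
the $r$th interval of $\sigma_\eps$ from the right extends at least
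$\omega(n/r)s$ to the left of $\alpha_\eps$, and this is sharp when $n/r$ is an
integer greater than one. Both bounds come from an inequality that involves the
individual poles (Theorem~\ref{thm:angle}). For one interval, it has a converse
for every prescribed list of $n\ge2$ poles (Theorem~\ref{thm:converse}).

The closest result in spirit is due to Davies and Simon \cite{DS06}. They proved
the sharp bound
$\|(zI-A)^{-1}\|\le\cot(\frac{\pi}{4n})/\operatorname{dist}(z,\sigma(A))$ for
$z\notin\sigma(A)$ outside the interior of the numerical range, and their
extremal matrix reappears in our examples. Our proofs combine three classical
tools: the bounded real lemma, the phases of a sectorial matrix
\cite{HS59,WCKQ20}, and the convexity theorem of Dines \cite{Din41}.

In \S\ref{sec:prelim}, we describe a spectral value set along a line by a
Hermitian quadratic matrix polynomial. The angle inequality is proved in
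\S\ref{sec:angle}, and is applied to horizontal searches in \S\ref{sec:abs} and
to radial searches in \S\ref{sec:rad}. We conclude in \S\ref{sec:end}. The
extremal systems are constructed in Appendix~\ref{app}.

\section{Spectral value sets along a line}\label{sec:prelim}

We always assume that $E$ is invertible, that $\eps>0$ and $\eps\|D\|<1$, and
that \eqref{eq:sys} is a minimal realization of order $n\ge1$. The eigenvalues
$\lambda_1,\dots,\lambda_n$ of $(A,E)$, listed with multiplicity, are then the
poles of $G$. They are interior points of $\sigma_\eps$, so $s>0$. When we
construct a transfer function, its order, poles, and spectral value set are those
of a minimal realization. In proofs we take $E=I$ and $\eps=1$, which is achieved
by passing to $(E^{-1}A,E^{-1}B,\eps C,\eps D)$.

\begin{defi}\label{def:search}
A \emph{segment} on a line or ray is a connected component, possibly a single
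point, of its intersection with $\sigma_\eps$. Let $\eta>\alpha_0$ and
$\eps\|G(\eta+\ii y)\|>1$. A \emph{root-finding search} from $\eta+\ii y$ returns
the right endpoint $x+\ii y$ of some horizontal segment, with $x>\eta$. It is
\emph{globally optimal} if this is the rightmost segment on the line. Radial
searches are defined in the same way, using outer endpoints on a ray from the
origin.
\end{defi}

These are the outputs permitted by the specification of the root finder in
\cite[\S4.1]{BM19}.

\subsection{A Hermitian quadratic}

We use the strict bounded real lemma in the following form
\cite[Corollary~13.24]{ZDG96}. If $(A,B,C,D)$ is minimal, all eigenvalues of $A$
have negative real part, and $\sup_{\Re z\ge0}\|G(z)\|<1$, then some $P\succ0$
satisfies
\begin{equation}\label{eq:riccati}
  A^*P+PA+C^*C+(PB+C^*D)(I-D^*D)^{-1}(B^*P+D^*C)=0 .
\end{equation}
The complex case follows from the real one by identifying $\C^n$ with $\R^{2n}$,
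since the stabilizing solution is unique and hence commutes with multiplication
by $\ii$.

\begin{lemm}\label{lem:quad}
Let $E=I$, $\eps=1$, and $\alpha_\eps<0$. After a change of state coordinates,
there are $F\in\C^{n\times m}$ and $L\in\C^{m\times n}$ with
\begin{equation}\label{eq:diss}
  A+A^*+L^*L\preceq0
\end{equation}
and with the following property. If
\begin{equation}\label{eq:Q}
  A_0:=A-FL,\qquad 2H:=2FF^*-A_0-A_0^*,\qquad Q(t):=t^2I-2tH+A_0A_0^*,
\end{equation}
then for $t\ge0$, we have $-t\notin\sigma_\eps$ if and only if $Q(t)\succ0$.
\end{lemm}

\begin{proof}
Since $\alpha_\eps<0$ and $\|D\|<1$, the bounded real lemma applies. Choose
coordinates in which $P=I$, and put $W=(I-D^*D)^{1/2}$,
$L=-W^{-1}(B^*+D^*C)$, and $F=BW^{-1}$. Then \eqref{eq:riccati} gives
\eqref{eq:diss} and the identity
\begin{equation}\label{eq:energy}
  \|v\|^2-\|Cx+Dv\|^2=2\Re x^*(Ax+Bv)+\|Lx+Wv\|^2 .
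\end{equation}
By the definition through feedback, $-t\in\sigma_\eps$ if and only if there are
$x\ne0$ and $v$ with $Ax+Bv=-tx$ and $\|v\|\le\|Cx+Dv\|$. Substituting
$w=Lx+Wv$ and using \eqref{eq:energy}, these conditions become
\[
  (A_0+tI)x=-Fw,\qquad \|w\|^2\le2t\|x\|^2,\qquad x\neq0 .
\]
Also, $Q(t)=(A_0+tI)(A_0+tI)^*-2tFF^*$. If $A_0+tI$ is singular, the conditions
can be met with $w=0$, and $Q(t)\not\succ0$. Otherwise, let $T=(A_0+tI)^{-1}F$.
The conditions can then be met if and only if $2t\|T\|^2\ge1$, while $Q(t)$ is
congruent to $I-2tTT^*$.
\end{proof}

If $-t$ is an endpoint of a segment on the real axis, then $\det Q(t)=0$. By
translation, every horizontal line therefore has finitely many segments. We also
record that
\begin{equation}\label{eq:H}
  2H=FF^*+(F+L^*)(F+L^*)^*-(A+A^*+L^*L).
\end{equation}
Thus $H\succeq0$, and $H\succ0$ if \eqref{eq:diss} is strict.

\subsection{Angles and phases}

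\begin{defi}
For $\ell>0$ and $\Re z<0$, the angle under which the interval
$[-\ii\ell,\ii\ell]$ is seen from $z$ is
\[
  \theta_\ell(z):=\arctan\frac{\ell-\Im z}{|\Re z|}+\arctan\frac{\ell+\Im z}{|\Re z|}.
\]
We also set $\theta_\ell(0):=\pi$.
\end{defi}

For $t\ge0$, the function $\theta_\ell(-t)=\pi-2\arctan(t/\ell)$ is continuous
and strictly decreasing. On a vertical line, $\theta_\ell$ is largest at the real
axis. Hence
\begin{equation}\label{eq:worst}
  \theta_\ell(z)\le\theta_\ell(-t)\qquad\text{whenever }\Re z\le-t<0 .
\end{equation}

For a square matrix $S$, write $\Re S=(S+S^*)/2$ and $\Im S=(S-S^*)/(2\ii)$. If
$S$ is invertible and $\Im S\succeq0$, its eigenvalues have arguments in
$[0,\pi]$. We denote the sum of these arguments by $\Phi(S)$. On this set of
matrices, $\Phi$ is a continuous choice of the argument of $\det S$.

If $\Im S\succ0$, diagonalizing $\Re S$ and $\Im S$ by a common congruence gives
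\begin{equation}\label{eq:phases}
  S=T^*\diag\bigl(e^{\ii\varphi_j(S)}\bigr)T,\qquad 0<\varphi_j(S)<\pi,
\end{equation}
with $T$ invertible. The numbers $\varphi_j(S)$ are the \emph{phases} of $S$
\cite{WCKQ20}, and their cotangents are the eigenvalues of the pencil
$(\Re S,\Im S)$. Their sum is $\Phi(S)$, because both are continuous arguments of
$\det S$ on the convex set $\{\Im S\succ0\}$ and they agree at $S=\ii I$.

\begin{lemm}\label{lem:phi}
Let $P(t)=t^2I-2tH+K$, where $H\succeq0$ and $K\succ0$, and suppose that all
zeros $t_k$ of $\det P$ have positive real part. Then, counting multiplicities,
\[
  2\,\Phi(P(-\ii\ell))=\sum_k\theta_\ell(-t_k)\qquad\text{for all }\ell>0 .
\]
\end{lemm}

\begin{proof}
For $\ell\ge0$, the matrix $P(-\ii\ell)$ has imaginary part $2\ell H\succeq0$ and
determinant $\prod_k(t_k+\ii\ell)\ne0$. Thus $\Phi(P(-\ii\ell))$ and
$\sum_k\Arg(t_k+\ii\ell)$ are continuous arguments of the same function of
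$\ell$. Both vanish at $\ell=0$, because $K\succ0$ and the zeros are symmetric
under conjugation. So they are equal. The claim follows from this symmetry and
$\Arg(t_k+\ii\ell)+\Arg(\bar t_k+\ii\ell)=\theta_\ell(-t_k)$.
\end{proof}

In particular, let $A+A^*\preceq0$ and let all eigenvalues $\lambda_j$ of $A$
have negative real part. Taking $P(t)=(A^*+tI)(A+tI)$ gives
\begin{equation}\label{eq:N}
  \Phi(N_\ell)=\sum_{j=1}^n\theta_\ell(\lambda_j),\qquad
  N_\ell:=A^*A-\ell^2I-\ii\ell(A+A^*).
\end{equation}

\section{The angle inequality}\label{sec:angle}

The following theorem says that a segment can lie entirely near the line
$\Re z=\alpha_\eps$ only if the poles subtend a large enough total angle, and
that the contributions of different segments add up.

\begin{theo}\label{thm:angle}
Let $\Re\zeta\ge\alpha_\eps$, and let $\zeta+[-b_i,-a_i]$, $i=1,\dots,r$, be
distinct segments on the horizontal line through $\zeta$. Then $r\le n$ and, for
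every $\ell>0$,
\begin{equation}\label{eq:angle}
  \sum_{i=1}^r\bigl(\theta_\ell(-a_i)+\theta_\ell(-b_i)-\pi\bigr)
  \le\sum_{j=1}^n\theta_\ell(\lambda_j-\zeta).
\end{equation}
\end{theo}

\subsection{Comparing the phases}

The main step is an inertia count, which compares a rotation of $Q(-\ii)$ by an
angle $\beta$ with a rotation of $N_1$ by $2\beta$.

\begin{lemm}\label{lem:key}
Let $A+A^*+L^*L\prec0$, let $F\in\C^{n\times m}$ be arbitrary, and define $Q$ by
\eqref{eq:Q} and $N_1$ by \eqref{eq:N}. If $V\in\C^{n\times r}$ has orthonormal
columns and $S=V^*Q(-\ii)V$, then
\[
  2\,\Phi(S)-r\pi\le\Phi(N_1).
\]
\end{lemm}

\begin{proof}
We have $\Im N_1\succ0$, and $\Im S=2V^*HV\succ0$ by \eqref{eq:H}. Fix
$\beta\in(0,\pi/2)$ and put
\[
  J=\begin{bmatrix}-\sin\beta\,I_n&\cos\beta\,I_n&0\\
                    \cos\beta\,I_n&\sin\beta\,I_n&0\\
                    0&0&2\cos\beta\,I_m\end{bmatrix},\qquad
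  X=\begin{bmatrix}I_n\\-A_0^*\\F^*\end{bmatrix},\qquad
  Y=\begin{bmatrix}A\\I_n\\-L\end{bmatrix}.
\]
The Hermitian matrix $J$ has exactly $n$ negative eigenvalues, and its leading
$2n\times2n$ block is its own inverse. Multiplying out gives $X^*Y=A-A_0-FL=0$
and
\begin{equation}\label{eq:XJX}
  X^*JX=\sin\beta\,(A_0A_0^*-I)+2\cos\beta\,H=\Im\bigl(e^{\ii\beta}Q(-\ii)\bigr).
\end{equation}
Using $L^*L\preceq-(A+A^*)$, we also obtain
\begin{align}
  2\cos\beta\;Y^*J^{-1}Y
  &=-\sin2\beta\,(A^*A-I)+2\cos^2\!\beta\,(A+A^*)+L^*L\notag\\
  &\preceq-\sin2\beta\,(A^*A-I)+\cos2\beta\,(A+A^*)
   =-\Im\bigl(e^{2\ii\beta}N_1\bigr).\label{eq:YJY}
\end{align}

By \eqref{eq:phases} and \eqref{eq:XJX}, $J$ is negative definite on a subspace
of the range of $X$ of dimension $\#\{j:\varphi_j(S)>\pi-\beta\}$. By
\eqref{eq:phases} and \eqref{eq:YJY}, it is negative definite on a subspace of
the range of $J^{-1}Y$ of dimension $\#\{j:\varphi_j(N_1)<\pi-2\beta\}$. These
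subspaces are $J$-orthogonal, since $X^*Y=0$. Their sum is therefore direct, and
$J$ is negative definite on it. So the two dimensions add up to at most $n$,
which means that
\[
  \#\{j:\varphi_j(S)>\pi-\beta\}\le\#\{j:\varphi_j(N_1)\ge\pi-2\beta\}.
\]
Integrating over $\beta\in(0,\pi/2)$ yields
\[
  \sum_{j=1}^r\max\{\varphi_j(S)-\pi/2,\,0\}\le\frac12\sum_{j=1}^n\varphi_j(N_1),
\]
and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:angle}]
By continuity in $\Re\zeta$, we may assume $\Re\zeta>\alpha_\eps$. Replacing
$G(z)$ by $G(\zeta+\ell z)$, we may also assume $\zeta=0$ and $\ell=1$. Then
Lemma~\ref{lem:quad} applies, $Q(0)\succ0$, and each $a_i$ is positive.

The matrix $Q(t)$ is positive definite just outside each interval $[a_i,b_i]$,
but not at $a_i$. Hence $Q(a_i)q_i=0$ for some $q_i\ne0$. Let the columns of $V$
be an orthonormal basis of the span of $q_1,\dots,q_r$, and let
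$k\le\min\{r,n\}$ be their number. The real polynomial $\det V^*Q(t)V$ has degree
$2k$. It vanishes at $a_i$ and is positive just outside $[a_i,b_i]$, so it has a
positive even number of zeros in that interval, counting multiplicities. It
follows that $k=r\le n$, that each interval contains exactly two zeros, and that
there are no others. One of the two is $a_i$ and the other is at most $b_i$. With
$S=V^*Q(-\ii)V$, Lemma~\ref{lem:phi} thus gives
\[
  \sum_{i=1}^r\bigl(\theta_1(-a_i)+\theta_1(-b_i)\bigr)\le2\,\Phi(S).
\]
Now apply Lemma~\ref{lem:key} to $A-\delta I$, keeping $F$, $L$, and $V$ fixed,
and let $\delta\downarrow0$. The limits $S$ and $N_1$ are invertible, so the
continuity of $\Phi$ gives $2\,\Phi(S)-r\pi\le\Phi(N_1)$. By \eqref{eq:N}, this
proves \eqref{eq:angle}.
\end{proof}

\subsection{The converse for prescribed poles}

For one segment, \eqref{eq:angle} is the only obstruction in the following sense.
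The proof is in Appendix~\ref{app}.

\begin{theo}\label{thm:converse}
Let $n\ge2$, let $\lambda_1,\dots,\lambda_n$ have negative real parts, and let
$0<a<b$, with neither $-a$ nor $-b$ among the $\lambda_j$. The following are
equivalent:
\begin{enumerate}
\item Some system whose poles, counted with multiplicity, are among the
$\lambda_j$ has $\alpha_\eps<0$, $-a\in\sigma_\eps$, and $-b\notin\sigma_\eps$.
\item For every $\ell>0$,
\begin{equation}\label{eq:crit}
  \theta_\ell(-a)+\theta_\ell(-b)-\pi<\sum_{j=1}^n\theta_\ell(\lambda_j).
\end{equation}
\end{enumerate}
If they hold, the system can be chosen with $m=p=1$ and $\eps|G(-a)|>1$, and it
can be chosen real if all the $\lambda_j$ are real.
\end{theo}

\begin{rema}
A special case of \eqref{eq:angle} is a classical phase constraint. Let $G$ be
real and scalar, with $\eps=1$, $\alpha_\eps<0$, and $G(-a)=G(-b)=1$ for some
$0<a<b$. Then $1-G$ has positive real part in the closed right half-plane, so its
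argument increases by less than $\pi$ along $[-\ii\ell,\ii\ell]$. Each zero $z$
contributes $\theta_\ell(z)$ to this increase and each pole contributes
$-\theta_\ell(\lambda_j)$, which gives \eqref{eq:crit}. This reasoning is not
available in general, since the phases and singular vectors of $G$ differ from
one endpoint to another.
\end{rema}

\section{Horizontal searches}\label{sec:abs}

\subsection{The threshold}

By \eqref{eq:worst}, the right side of \eqref{eq:angle} is largest when all the
poles lie on the search line, at real part $\alpha_0$. This leads to the function
$\omega$.

\begin{lemm}\label{lem:omega}
Let $\nu\ge1$, $b\ge0$, and $s>0$. Then $b\ge\omega(\nu)s$ if and only if
\begin{equation}\label{eq:scalar}
  2\,\theta_\ell(-b)-\pi\le\nu\,\theta_\ell(-s)\qquad\text{for all }\ell>0 .
\end{equation}
If $\nu>1$ and $b=\omega(\nu)s$, equality holds for some $\ell$. As $\nu$
increases from $1$ to $\infty$, $\nu\,\omega(\nu)$ decreases from $1/2$ to the
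constant $c_\star$ in \eqref{eq:cstar}.
\end{lemm}

\begin{proof}
With $\ell=s\tan\chi$, the inequality reads $\pi-4\arctan(b/\ell)\le2\nu\chi$. It
holds automatically if $\nu\chi\ge\pi/2$. Otherwise, it is equivalent to
$b\ge s\tan\psi\tan\chi$, where $\psi=\pi/4-\nu\chi/2$. This proves the first
claim. For $\nu>1$, the function in \eqref{eq:omega} tends to zero at both ends
of the interval, so its supremum is attained. This proves the second.

We have $\omega(1)=\sup_\psi(1-\tan^2\psi)/2=1/2$. With $x=\pi/2-2\psi$,
\[
  \nu\,\omega(\nu)=\sup_{0<x<\pi/2}\ \frac{\cos x}{1+\sin x}\;\nu\tan\frac x\nu .
\]
The factor $\nu\tan(x/\nu)$ decreases in $\nu$ and tends uniformly to $x$. The
limiting function has logarithmic derivative $1/x-1/\cos x$. Its maximum is
therefore at $x=\xi$ and equals $\cos^2\xi/(1+\sin\xi)=c_\star$.
\end{proof}

For $\nu\ge2$, the maximizer is the unique solution in $(0,\pi/2)$ of
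$\cos x=\frac\nu2\sin\frac{2x}\nu$. It is $x=\pi/4$ for $\nu=2$ and
$x=3\arcsin\frac14$ for $\nu=3$, which gives the values quoted after
\eqref{eq:omega}.

\begin{theo}\label{thm:count}
Suppose that a horizontal line has at least $r$ segments. Then the left endpoint
of the $r$th segment from the right has real part at most
$\alpha_\eps-\omega(n/r)s$. In particular, for $\eta\le\alpha_\eps$, at most
$n(\alpha_\eps-\eta)/(c_\star s)$ segments on any horizontal line lie entirely in
$\Re z\ge\eta$.
\end{theo}

\begin{proof}
Apply Theorem~\ref{thm:angle} to the $r$ rightmost segments, with
$\Re\zeta=\alpha_\eps$. Since $a_i\le b_i\le b_r$, it follows from
\eqref{eq:worst} that $r(2\theta_\ell(-b_r)-\pi)\le n\,\theta_\ell(-s)$ for all
$\ell>0$. By Lemma~\ref{lem:omega}, $b_r\ge\omega(n/r)s\ge c_\star rs/n$.
\end{proof}

\begin{theo}\label{thm:strip}
Suppose that $\alpha_\eps-\eta<\omega(n)s$. Then, for every $y\in\R$, equation
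\eqref{eq:root} has at most one root. If $x$ is such a root and $z_0=x+\ii y$,
then
\begin{equation}\label{eq:deriv}
  \Re\bigl(u^*G'(z_0)v\bigr)<0
\end{equation}
for all unit vectors $u,v$ with $G(z_0)v=\|G(z_0)\|u$.
\end{theo}

\begin{proof}
Since $\omega(n)\le1/2$, we have $\eta>\alpha_0$. Suppose that \eqref{eq:deriv}
fails for some $u,v$. For $\delta>0$, consider the scalar transfer function
\[
  g(z)=u^*G(z)v+\delta\,(z_0-\lambda_1)\frac{z-z_0}{z-\lambda_1}.
\]
The denominators of both terms divide $\det(zI-A)$, so the poles of $g$ are among
the $\lambda_j$, counting multiplicities. Fix $\alpha>\alpha_\eps$. For small
$\delta$, we have $\sup_{\Re z\ge\alpha}|g(z)|<1$. Since $g(z_0)=1$ and
$\Re g'(z_0)>0$, the point $z_0$ is the left endpoint of a segment of the
spectral value set of $g$. Theorem~\ref{thm:angle} with $\zeta=\alpha+\ii y$,
together with \eqref{eq:worst} and Lemma~\ref{lem:omega}, gives
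$\alpha-x\ge\omega(n)(\alpha-\alpha_0)$. Letting $\alpha\downarrow\alpha_\eps$
contradicts $x\ge\eta$. This proves \eqref{eq:deriv}.

The norm $\|G\|$ is the maximum of $\Re u^*Gv$ over unit vectors. Its right and
left derivatives in $x$ at $z_0$ are thus the maximum and the minimum of the left
side of \eqref{eq:deriv} over the maximizing pairs. Both are negative. Hence
$\|G\|-1$ changes sign from positive to negative at every root, which is
impossible if there are two.
\end{proof}

The largest singular value need not be simple here. For pseudospectra,
\eqref{eq:deriv} extends the noncriticality of rightmost points proved in
\cite{GO12} to all boundary points in an explicit strip.

\begin{coro}\label{cor:alg}
If \eqref{eq:strip} holds, every root-finding search from a point with real part
at least $\eta$ is globally optimal. Started from such an $\eta$, the improved
and the directly extended abscissa algorithms of \cite{BM19} produce the same
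iterates in exact arithmetic, provided that they select midpoints in the same
way.
\end{coro}

\begin{proof}
The first claim is immediate from Theorem~\ref{thm:strip}. The improved algorithm
also skips a line when $\eps\|G\|\le1$ at the best abscissa found so far. By the
same theorem, a skipped line has no root further to the right. So both algorithms
return the largest root over all the lines. As the estimates increase,
\eqref{eq:strip} continues to hold.
\end{proof}

\begin{rema}
A horizontal line through a globally rightmost point $z_\star$ satisfies a better
bound. Let $b$ be the length of the segment that ends at $z_\star$. Taking
$\zeta=z_\star$ and $a_1=0$ in \eqref{eq:angle} gives
$\theta_\ell(-b)\le\sum_j\theta_\ell(\lambda_j-z_\star)$. Dividing by $2\ell$ and
letting $\ell\downarrow0$ shows that $b>0$ and
\[
  \frac1b\le\sum_{j=1}^n\Re\frac1{z_\star-\lambda_j}\le\frac ns .
\]
\end{rema}

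\subsection{Sharpness}

The next theorem is proved in Appendix~\ref{app}.

\begin{theo}\label{thm:sharp}
Let $n\ge2$.
\begin{enumerate}
\item For every $\kappa>\omega(n)$, there are a real system of order at most $n$
with $m=p=1$ and an $\eta>\alpha_\eps-\kappa s$ such that \eqref{eq:root} has at
least two roots for $y=0$.
\item For every $\kappa>\omega(n)$, there are a real system of order at most $n$
with $m=p=2$ and a real $\eta>\alpha_\eps-\kappa s$ such that $\eta$ is the
midpoint of a vertical cross section, and a root-finding search from $\eta$ can
fail to be globally optimal.
\item If $n/r\ge2$ is an integer and $\kappa>\omega(n/r)$, there is a real system
of order at most $n$ with $r$ segments on the real axis that lie entirely in
$\Re z>\alpha_\eps-\kappa s$.
\end{enumerate}
\end{theo}

Part 2 says that Definition~\ref{def:search} permits a wrong output at this
$\eta$. It makes no claim about which output a particular root finder selects.
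In this sense, $\omega(n)$ is the exact threshold for every $n\ge2$. Restricting
to pseudospectra does not change it to leading order.

\begin{coro}\label{cor:pseudo}
Let $\omega_{\rm ps}(n)$ be the supremum of the $\kappa\le1$ such that, for all
$\eps$-pseudospectra of $n\times n$ matrices, every root-finding search with
$\alpha_\eps-\eta<\kappa s$ is globally optimal. For $n\ge6$,
\[
  \omega(n)\le\omega_{\rm ps}(n)\le\omega(n-4),
\]
so $n\,\omega_{\rm ps}(n)\to c_\star$. For pseudospectra of any order $n$, the
condition $\alpha_\eps-\eta<c_\star\eps/n$ ensures global optimality.
\end{coro}

\begin{proof}
The lower bound is Corollary~\ref{cor:alg}. So is the last claim, since
$s\ge\eps$ for pseudospectra.

Let $\kappa>\omega(n-4)$. The proof of Theorem~\ref{thm:sharp}, part 2, gives a
real $2\times2$ transfer function $G$, realized by $(A,B,C,D)$ with $A$ of size
$n-4$ and $\sigma(A)=\{-1\}$. It satisfies $\sup_{\Re z\ge0}\|G(z)\|<1$, and
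there are $0<t_1<t_2<t_3<\min\{\kappa,1\}$ with
\begin{equation}\label{eq:pattern}
  \|G(-t_1)\|>1,\qquad\|G(-t_2)\|<1,\qquad\|G(-t_3)\|>1 .
\end{equation}
For large $R$, put $\eps=R^{-2}$ and
\[
  A_R=\begin{bmatrix}-RI_2&R^2C&R^4D\\0&A&R^2B\\0&0&-RI_2\end{bmatrix}.
\]
The upper right block of $\eps(zI-A_R)^{-1}$ is $(1+z/R)^{-2}G(z)$. The other
blocks are $O(1/R)$, uniformly for $\Re z\ge-t_3$. Hence, for large $R$, the real
matrix $A_R$ has $\alpha_0=-1$ and $\alpha_\eps<0$, and $\eps(zI-A_R)^{-1}$
satisfies \eqref{eq:pattern}. As in that proof, a search from $\eta=-t_3$ can
fail although $\alpha_\eps-\eta<\kappa s$.
\end{proof}

\section{Radial searches}\label{sec:rad}

For the radius, distances are measured by
\[
  d_R(x):=\frac{R-x}{R+x},\qquad R>0,\ x\ge0,
\]
and we abbreviate $d:=d_{\rho_\eps}$.

\begin{theo}\label{thm:rad}
Let $0<\eta\le\rho_\eps$ satisfy
\begin{equation}\label{eq:annulus}
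  d(\eta)<\omega(n)\,d(\rho_0).
\end{equation}
Then each ray from the origin contains at most one point $z$ with $|z|\ge\eta$
and $\eps\|G(z)\|=1$. Thus every radial root-finding search from a radius of at
least $\eta$ is globally optimal. For $n\ge2$, both conclusions fail for some
system of order at most $n$ if $\omega(n)$ is replaced by a larger constant.

Moreover, for any system of order $n$, if the $r$th segment from the outside on a
ray has its inner endpoint at radius $x>0$, then
$d(x)\ge\omega(n/r)\,d(\rho_0)$.
\end{theo}

\begin{proof}
Let the ray have direction $e^{\ii\phi}$. For $R>\rho_\eps$, put
\[
  \widetilde G(w)=G\Bigl(Re^{\ii\phi}\,\frac{1+w}{1-w}\Bigr).
\]
This is a transfer function of order $n$, with
$\|\widetilde G(\infty)\|=\|G(-Re^{\ii\phi})\|<1$. The disk $|z|<R$ corresponds
to $\Re w<0$, the disk $|z|\le\rho_0$ to a subset of $\Re w\le-d_R(\rho_0)$, and
the point $xe^{\ii\phi}$ to $w=-d_R(x)$. So the abscissas of $\widetilde G$
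satisfy $\tilde\alpha_\eps<0$ and $\tilde\alpha_0\le-d_R(\rho_0)$. For
$0<\kappa<1$, this implies
\[
  \tilde\alpha_\eps-\kappa(\tilde\alpha_\eps-\tilde\alpha_0)<-\kappa\,d_R(\rho_0).
\]
For $R$ close to $\rho_\eps$, \eqref{eq:annulus} holds with $d_R$ in place of
$d$, and uniqueness follows from Theorem~\ref{thm:strip} applied to
$\widetilde G$. Likewise, Theorem~\ref{thm:count} gives
$d_R(x)\ge\omega(n/r)\,d_R(\rho_0)$, and we let $R\downarrow\rho_\eps$.

For sharpness, let $\kappa>\omega(n)$ and let $\widetilde G$ be the system in the
proof of Theorem~\ref{thm:sharp}, part 2. Then
$G(z)=\widetilde G\bigl(\frac{z-1}{z+1}\bigr)$ has $\rho_0=0$ and $\rho_\eps<1$.
By \eqref{eq:pattern}, the points $x_i=(1-t_i)/(1+t_i)$ satisfy $x_3<x_2<x_1$,
with $\|G\|>1$ at $x_3$ and $x_1$ and $\|G\|<1$ at $x_2$. A radial search from
$\eta=x_3$ can therefore stop before $x_2$, although
$d(\eta)<d_1(x_3)=t_3<\kappa=\kappa\,d(\rho_0)$.
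\end{proof}

\begin{rema}
The safeguard of \cite{MO05} against singular pencils and interior circular
searches relies on a globally optimal radial search. This is one reason why
\cite[\S6.2]{BM19} uses random directions instead. Under \eqref{eq:annulus}, the
original guarantee is restored. If a radial search returns the radius $x$, then
$\eps\|G\|<1$ on that ray beyond $x$. No circle of radius greater than $x$ then
lies in $\sigma_\eps$, and the pencil of each such circle is regular
\cite[\S5.3]{BM19}.
\end{rema}

\section{Conclusion}\label{sec:end}

For minimal systems in exact arithmetic, root finding loses nothing against
eigenvalue-based horizontal searches once the error, relative to
$\alpha_\eps-\alpha_0$, is below $\omega(n)\approx0.326/n$. The same constant
applies to radial searches, with distances measured by $d$. It depends on the
order alone and is sharp for every $n\ge2$.

Three finer questions remain open. For pseudospectra, we have found the threshold
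only to leading order. We have shown that the bound for the $r$th segment is
sharp only when $n/r\ge2$ is an integer. Finally, for $m=p=1$, the constant
$\omega(n)$ is sharp for uniqueness of the root on all lines, but searches
started inside the set may remain globally optimal in a wider strip.

{\small
\begin{thebibliography}{WCKQ20}

\bibitem[BLO03]{BLO03}
J.~V. Burke, A.~S. Lewis, and M.~L. Overton.
Robust stability and a criss-cross algorithm for pseudospectra.
\emph{IMA J. Numer. Anal.}, 23(3):359--375, 2003.

\bibitem[BM19]{BM19}
P.~Benner and T.~Mitchell.
Extended and improved criss-cross algorithms for computing the spectral value set
abscissa and radius.
\emph{SIAM J. Matrix Anal. Appl.}, 40(4):1325--1352, 2019. arXiv:1712.10067.

\bibitem[Din41]{Din41}
L.~L. Dines.
On the mapping of quadratic forms.
\emph{Bull. Amer. Math. Soc.}, 47:494--498, 1941.

\bibitem[DS06]{DS06}
E.~B. Davies and B.~Simon.
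Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal
polynomials on the unit circle.
\emph{J. Approx. Theory}, 141:189--213, 2006. arXiv:math/0603098.

\bibitem[GO12]{GO12}
M.~G\"urb\"uzbalaban and M.~L. Overton.
Some regularity results for the pseudospectral abscissa and pseudospectral radius
of a matrix.
\emph{SIAM J. Optim.}, 22(2):281--285, 2012.

\bibitem[HP05]{HP05}
D.~Hinrichsen and A.~J. Pritchard.
\emph{Mathematical Systems Theory I}. Springer, 2005.

\bibitem[HS59]{HS59}
A.~Horn and R.~Steinberg.
Eigenvalues of the unitary part of a matrix.
\emph{Pacific J. Math.}, 9:541--550, 1959.

\bibitem[LP08]{LP08}
A.~S. Lewis and C.~H.~J. Pang.
Variational analysis of pseudospectra.
\emph{SIAM J. Optim.}, 19(3):1048--1072, 2008.

\bibitem[MO05]{MO05}
E.~Mengi and M.~L. Overton.
Algorithms for the computation of the pseudospectral radius and the numerical
radius of a matrix.
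\emph{IMA J. Numer. Anal.}, 25(4):648--669, 2005.

\bibitem[NP26]{NP26}
V.~Noferini and F.~Poloni.
Matrix nearness problems revisited. arXiv:2610.40313, 2026.

\bibitem[WCKQ20]{WCKQ20}
D.~Wang, W.~Chen, S.~Z. Khong, and L.~Qiu.
On the phases of a complex matrix.
\emph{Linear Algebra Appl.}, 593:152--179, 2020. arXiv:1904.07211.

\bibitem[ZDG96]{ZDG96}
K.~Zhou, J.~C. Doyle, and K.~Glover.
\emph{Robust and Optimal Control}. Prentice Hall, 1996.

\end{thebibliography}
}

\appendix

\section{Proofs of Theorems~\ref{thm:converse} and \ref{thm:sharp}}\label{app}

All the examples have $E=I$ and $\eps=1$. They are built with the following
lemma.

\begin{lemm}\label{lem:realize}
Let all eigenvalues of $A$ have negative real part, and let $L\in\C^{m\times n}$
satisfy $A+A^*+L^*L=0$. For $F\in\C^{n\times m}$ and $W\in\C^{m\times m}$, put
$X(z)=(zI-A)^{-1}F$ and
\[
  Z(z)=(W+LX(z))^*(W+LX(z))+2(\Re z)\,X(z)^*X(z).
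\]
Let finitely many points outside $\sigma(A)$ be given. Then there is an
$m\times m$ transfer function $G$, realizable with state matrix $A$, such that
$\sup_{\Re z\ge0}\|G(z)\|<1$ and, at each given point,
\[
  \|G\|<1\ \text{ if } Z\succ0,\qquad
  \|G\|>1\ \text{ if $Z$ has a negative eigenvalue}.
\]
If $A$, $L$, $F$, and $W$ are real, so is $G$.
\end{lemm}

\begin{proof}
Let $h(z)=\frac12W^*W+(W^*L+F^*)X(z)$. From $zX=AX+F$, we get
$2(\Re z)X^*X=X^*F+F^*X-X^*L^*LX$, and hence $Z=h+h^*$. For $\gamma,\delta>0$,
the function $G=I-\gamma(h+\delta I)$ satisfies
\[
  \gamma^{-1}(I-G^*G)=Z+2\delta I-\gamma\,(h+\delta I)^*(h+\delta I).
\]
On $\Re z\ge0$, we have $Z\succeq0$ and $h$ is bounded. It suffices to choose
first $\delta$ and then $\gamma$ small enough.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}

Suppose that the first statement holds. The segment $[-b_1,-a_1]$ containing $-a$
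has $a_1\le a$ and $b_1<b$. So \eqref{eq:crit} follows from
Theorem~\ref{thm:angle} with $\zeta=0$.

Conversely, assume \eqref{eq:crit}. Let $L$ be the row vector with entries
$L_j=\sqrt{-2\Re\lambda_j}$. Let $M$ be upper triangular, with
$M_{jj}=-\lambda_j$ and $M_{jk}=L_jL_k$ for $j<k$. Then $M+M^*=L^*L$, so
Lemma~\ref{lem:realize} applies to $A=-M$ with $m=1$. In this case, $Z(-t)$ is
the quadratic form
\[
  f_t(F,W)=|W+Lx_t|^2-2t\|x_t\|^2,\qquad x_t=(M-tI)^{-1}F .
\]
It is enough to find $(F,W)$ with
\begin{equation}\label{eq:signs}
  f_a(F,W)<0<f_b(F,W).
\end{equation}
If all the $\lambda_j$ are real, we restrict all variables below to be real.

Suppose that \eqref{eq:signs} has no solution. The joint range of two real
quadratic forms on a finite-dimensional real vector space is a convex cone
\cite{Din41}. Separating the joint range of $(f_a,f_b)$ from the open quadrant in
\eqref{eq:signs} gives $\tau_a,\tau_b\ge0$, not both zero, with
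$\tau_af_a-\tau_bf_b\ge0$. Since $f_a$ takes negative values, $\tau_b>0$. Thus
$\tau f_a-f_b\ge0$ for some $\tau$, and taking $F=0$ shows that $\tau\ge1$.

Write $F=(M-aI)(M-bI)u$ and $w=W+Lx_a$, where $u$ and $w$ are arbitrary. Then
$x_a=(M-bI)u$ and $x_b=(M-aI)u$, so
\[
  \tau|w|^2-|w+(b-a)Lu|^2-2\tau a\|(M-bI)u\|^2+2b\|(M-aI)u\|^2\ge0 .
\]
If $\tau=1$ and $Lu\ne0$, the left side is unbounded below in $w$. Hence
$\tau>1$. The minimum of the first two terms over $w$ is
$-\tau(b-a)^2|Lu|^2/(\tau-1)$. Using $|Lu|^2=2\Re u^*Mu$, we obtain, for all $u$,
\begin{equation}\label{eq:form}
  (b-\tau a)\|Mu\|^2-ab(\tau b-a)\|u\|^2
  +\Bigl(2ab(\tau-1)-\frac{\tau(b-a)^2}{\tau-1}\Bigr)\Re u^*Mu\ge0 .
\end{equation}
Since $n\ge2$, we can take $u\ne0$ with $Lu=0$. This shows that $b>\tau a$.
Define $\ell>0$ and $\beta$ by
\[
  \ell^2=\frac{ab(\tau b-a)}{b-\tau a},\qquad
  \beta=\arctan\frac a\ell+\arctan\frac b\ell .
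\]
Then $\ell^2-ab=ab(\tau-1)(a+b)/(b-\tau a)>0$. So $0<\beta<\pi/2$ and
$\tan\beta=\ell(a+b)/(\ell^2-ab)$, and therefore
\[
  2\ell\cot2\beta=\ell(\cot\beta-\tan\beta)
  =\frac{ab(\tau-1)}{b-\tau a}-\frac{\tau b-a}{\tau-1}.
\]
Because $(\tau b-a)(b-\tau a)=\tau(b-a)^2-ab(\tau-1)^2$, the coefficient of
$\Re u^*Mu$ in \eqref{eq:form} equals $(b-\tau a)\,2\ell\cot2\beta$. Hence
\eqref{eq:form} says that
\[
  R:=M^*M-\ell^2I+\ell\cot(2\beta)\,L^*L\succeq0 .
\]

The matrix in \eqref{eq:N} is $N_\ell=R+\ell(\ii-\cot2\beta)L^*L$. For $\delta>0$
and $0\le t\le1$, let $S_t=R+\delta I+t\ell(\ii-\cot2\beta)L^*L$. Then
$\Im S_t\succeq0$ and, as $L^*L$ has rank one,
\[
  \det S_t=\det(R+\delta I)\,\bigl(1+tc\,(\ii-\cot2\beta)\bigr)\ne0,
  \qquad c=\ell L(R+\delta I)^{-1}L^*>0 .
\]
Since $\Phi(S_0)=0$, continuity gives
$\Phi(S_1)=\Arg(1+c(\ii-\cot2\beta))<\pi-2\beta$. Letting $\delta\downarrow0$ and
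using \eqref{eq:N}, we find
\[
  \sum_{j=1}^n\theta_\ell(\lambda_j)\le\pi-2\beta
  =\theta_\ell(-a)+\theta_\ell(-b)-\pi .
\]
This contradicts \eqref{eq:crit}, so \eqref{eq:signs} has a solution. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

Each example will have $\alpha_0=-1$ and $\alpha_\eps<0$. For such a system and
$0<t<1$, the point $\eta=-t$ satisfies
\begin{equation}\label{eq:rel}
  \frac{\alpha_\eps-\eta}{s}=\frac{\alpha_\eps+t}{\alpha_\eps+1}<t .
\end{equation}

\emph{Part 1.} Take all $\lambda_j=-1$. Since $\omega(n)\le1/(2n)$, we can choose
\[
  \omega(n)<a<b<\min\{\kappa,\,1/(\sqrt2\,n)\}.
\]
By Lemma~\ref{lem:omega}, \eqref{eq:crit} holds. Theorem~\ref{thm:converse} gives
a real scalar system with a root in each of $(-b,-a)$ and $(-a,0)$. Take
$\eta=-b$ and use \eqref{eq:rel}.

\emph{Part 2.} Keep these $a$ and $b$, let $M$ and $L$ be as in the previous
proof, and let $(F_1,W_1)$ be a real solution of \eqref{eq:signs}. Now $M$ has
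ones on the diagonal and twos above it, which is the extremal matrix of
\cite{DS06}. The entries of $M^{-1}$ are $(-1)^{j+k}M_{jk}$. Bounding by the
Frobenius norm gives $\|M^{-1}\|<\sqrt2\,n<1/b$.

We add a second input and output without adding states. Since $n\ge2$, there is a
real vector $e\ne0$ orthogonal to $x=(M-bI)^{-1}F_1$. In Lemma~\ref{lem:realize},
take $A=-M$, append a zero row to $L$, and let
\[
  F=\begin{bmatrix}F_1&(M-bI)e\end{bmatrix},\qquad
  W=\begin{bmatrix}W_1&-Le\\0&\sqrt{2b}\,\|e\|\end{bmatrix},
\]
where $Le$ refers to the original row $L$. Then $Z_{11}(-a)=f_a(F_1,W_1)<0$, so
$Z(-a)$ has a negative eigenvalue. Moreover, $X(-b)=[\,x\ \ e\,]$, and hence
\[
  Z(-b)=\diag\bigl(f_b(F_1,W_1),\,0\bigr).
\]
With $e_t=(M-tI)^{-1}(M-bI)e$, we have
$Z_{22}(-t)=|L(e_t-e)|^2+2b\|e\|^2-2t\|e_t\|^2$. The derivative of $e_t$ at $t=b$
is $u=(M-bI)^{-1}e$, so
\[
  \frac{d}{dt}Z_{22}(-t)\Big|_{t=b}=-2\|e\|^2-4b\,e^Tu
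  =-2\bigl(\|Mu\|^2-b^2\|u\|^2\bigr)<0 .
\]
Thus $\det Z(-t)$ changes sign from positive to negative at $t=b$, while
$Z_{11}(-t)>0$ nearby. We can therefore choose
$t_1=a<t_2<b<t_3<\min\{\kappa,1\}$ such that $Z(-t_2)\succ0$ and $Z(-t_3)$ is
indefinite. Lemma~\ref{lem:realize} gives a real $2\times2$ transfer function
that satisfies \eqref{eq:pattern}.

Its spectral value set is symmetric about the real axis, so $\eta=-t_3$ is the
midpoint of a vertical cross section. The horizontal segment containing $\eta$
ends to the left of $-t_2$, while another segment contains $-t_1$. A root-finding
search may return the right endpoint of the former. By \eqref{eq:rel},
$\eta>\alpha_\eps-\kappa s$.

\emph{Part 3.} Let $\nu=n/r$ and $\omega=\omega(\nu)$. We may assume $\kappa<1$.
For $\omega<a<b<1$, Theorem~\ref{thm:converse} gives a real scalar system of
order at most $\nu$, with all poles at $-1$, such that $\alpha_\eps<0$,
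$-a\in\sigma_\eps$, and $-b\notin\sigma_\eps$. By Lemma~\ref{lem:omega}, there is
an $\ell$ with $2\theta_\ell(-\omega)-\pi=\nu\,\theta_\ell(-1)$. If
$-t\in\sigma_\eps$ and $t<b$, the same theorem shows that
$\theta_\ell(-t)+\theta_\ell(-b)<2\theta_\ell(-\omega)$. This forces $t\to\omega$
as $b\downarrow\omega$. So for each $\delta>0$, there are such a system and a
$b\in(\omega,\omega+\delta)$ with
\begin{equation}\label{eq:block}
  \emptyset\ne\sigma_\eps\cap[-b,\infty)\subset(-b,-\omega+\delta).
\end{equation}

We combine $r$ translates of these systems by direct sums, which take unions of
the spectral value sets. Suppose that a system of order at most $k\nu$ has
$\alpha_0=-1$ and $\alpha_\eps<0$, and that for some $b_k\in(\omega,\kappa)$, its
set omits $-b_k$ and has at least $k$ segments in $(-b_k,0)$. For $k=1$, this is
provided by \eqref{eq:block}. The set is closed, so it omits an interval
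$[-b_k,-b']$ with $\omega<b'<b_k$.

Take a system satisfying \eqref{eq:block} with $\delta<(b_k-b')/2$, and translate
it to the left by $\mu=(b_k+b')/2-\omega>0$. Put $b_{k+1}=b+\mu\in(b',b_k)$. The
translated set meets $[-b_{k+1},\infty)$ in a nonempty subset of
$(-b_{k+1},-b')$. Hence the direct sum omits $-b_{k+1}$ and has at least $k+1$
segments in $(-b_{k+1},0)$. It still has $\alpha_0=-1$ and $\alpha_\eps<0$. At
$k=r$, the claim follows from \eqref{eq:rel}. \qed

\end{document}
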